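# An Elasticity Threshold for Facility Location with Network Effects and Comparable Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the facility location model of Kung and Liao (2018), revenue is a concave function $g$ of the stand-alone and pairwise benefits of the open facilities. We ask how the shape of $g$ determines approximability when the pairwise benefits are arbitrary. Suppose that the $n$ construction costs are within a constant factor of each other. If the elasticity of $g$ is at most $\alpha<\frac12$, we give a deterministic polynomial-time algorithm that earns at least a fraction $n^{-\theta(\alpha)-\varepsilon}$ of the optimal profit, for any fixed $\varepsilon>0$, where

$$\theta(\alpha)=\frac{\alpha}{\left(\sqrt{1-\alpha}+\sqrt{1-2\alpha}\right)^2}.$$

The guarantee extends to arbitrary costs when an optimal plan has a constant profit margin. In contrast, for $g(w)=w^\alpha$ with $\frac12\le\alpha<1$, and for kink and negative exponential demand, deciding whether any plan is profitable is strongly NP-hard even with equal costs. Under the Dense versus Random hypothesis, $\theta(\alpha)$ cannot be reduced below $\alpha/(4-6\alpha)$. The two exponents differ by less than 3% for $\alpha\le\frac13$, and the algorithm attains the smaller one against plans with at most $\sqrt n$ facilities.

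**Keywords:** location, network effect, demand elasticity, approximation algorithm, densest subgraph.

## 1 Introduction

A bicycle sharing station is valuable mainly because there are other stations to ride to. If every pair of stations creates trips, the benefit of a system grows like the square of its size. Demand cannot keep up with this growth, since consumers who are already well served gain little from another station. Kung and Liao (2018) combine these two forces in one model. Facilities and pairs of facilities generate benefits, a concave effective demand function $g$ turns the total benefit into revenue, and the provider maximizes revenue minus construction cost.

They show that the problem is polynomially solvable when $g$ is linear and NP-hard for most other $g$. This suggests that the problem becomes harder as $g$ moves away from linearity. In this study, we ask whether that is so: *for which demand functions can the profit be approximated under arbitrary network benefits, and how well?*

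The relevant quantity turns out to be the elasticity $wg'(w)/g(w)$. Take $g(w)=w^\alpha$ and keep a random fraction $x$ of the facilities in a large plan. The cost is multiplied by about $x$, the network benefit by about $x^2$, and the revenue by about $x^{2\alpha}$. When $\alpha<\frac12$, shrinking a plan improves its ratio of revenue to cost. An algorithm can then make up for choosing imperfect locations by building fewer of them. When $\alpha\ge\frac12$, shrinking does not help.

We turn this observation into a classification. For $g(w)=w^\alpha$ and costs within a constant factor of each other, there are three regimes.

- For $\alpha=1$, the problem is solvable exactly (Kung and Liao, 2018).
- For $\frac12\le\alpha<1$, no polynomial-time algorithm guarantees any positive fraction of the optimal profit unless P = NP (Proposition 1).
- For $0<\alpha<\frac12$, a fraction $n^{-\theta(\alpha)-\varepsilon}$ can be guaranteed (Proposition 4).

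The third statement is our main result. It holds for every $g$ with elasticity at most $\alpha$. It also holds for arbitrary costs if an optimal plan keeps a constant share of its revenue as profit. Some such condition is needed, because one expensive location makes the problem inapproximable for every $\alpha\in(0,1)$ (Proposition 2).

We also determine how far the exponent can be improved, assuming the Dense versus Random hypothesis (Proposition 3). Against plans with at most $n^\kappa$ facilities, where $\kappa\le\frac12$, the exponent of our algorithm is optimal. Against unrestricted plans a gap remains, which is small unless $\alpha$ is close to $\frac12$.

Section 2 reviews related work. Section 3 states the model and proves the hardness results. Section 4 presents and analyzes the algorithm. Section 5 compares the bounds numerically, and Section 6 concludes.

## 2 Literature review

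Concave demand is a standard way to model market expansion and cannibalization in competitive facility location (Aboolian et al., 2007). Even without network effects, a concave revenue minus a linear cost is NP-hard to maximize (Ahmed and Atamtürk, 2011). Kung and Liao (2018) add network benefits and prove performance guarantees when $g$ is a kink function and all network benefits are equal. They leave unequal network benefits open. We are not aware of an earlier guarantee for arbitrary network benefits and nonlinear $g$.

Algorithms for submodular maximization (Feige et al., 2011; Harshaw et al., 2019) do not provide one. The objective is submodular when there are no network benefits, but not in general: two facilities that are useful only together are complements.

A second stream of literature concerns dense subgraphs. Tsourakakis et al. (2013) introduce edge-surplus objectives, which include our objective with equal costs, no stand-alone benefits, and 0–1 network benefits. Their main case has a linear reward and a quadratic size penalty. Yanagisawa and Hara (2018) and Kawase and Miyauchi (2018) maximize the edge weight of a subgraph divided by a convex function of its size. The latter prove NP-hardness for certain size functions and note that superquadratic ones have optimal solutions of constant size. This anticipates the role of $\frac12$ in deciding whether a profitable plan exists under equal costs. It does not determine how much of the profit can be earned.

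The work closest to our algorithm is the $O(n^{1/4+\varepsilon})$-approximation of Bhaskara et al. (2010) for the densest $k$-subgraph problem, which improved on Feige et al. (2001). Chlamtáč et al. (2012) adapt it to the smallest $m$-edge subgraph problem and formulate the hypothesis that we use. Taylor (2016) allows vertex costs and obtains an $O(n^{2/5+\varepsilon})$-approximation for the quadratic knapsack problem.

We borrow from these papers the hair and backbone moves and the averaging behind them, the removal of high-degree vertices, the accumulation of small dense subgraphs, and the grouping of coefficients. Their guarantees hold either the size or the number of edges fixed. Profit maximization requires giving up a polynomial factor in size in exchange for a smaller loss in density, on bipartite graphs whose sides have different costs. Lemmas 2 and 3 establish this trade-off.

## 3 Model and solvability

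### 3.1 The service provider's problem

Let $I=\{1,\dots,n\}$ be the set of locations. Location $i$ has stand-alone benefit $s_i\ge0$ and construction cost $h_i>0$. Each pair of distinct locations has network benefit $t_{ij}=t_{ji}\ge0$. A *plan* is a set $S\subseteq I$. Write

$$h(S)=\sum_{i\in S}h_i,\qquad t(S)=\sum_{\{i,j\}\subseteq S}t_{ij},\qquad b(S)=\sum_{i\in S}s_i+t(S).$$

The effective demand function $g$ is nondecreasing and concave, with $g(0)=0$. The provider solves

$$z^*=\max_{S\subseteq I}z(S),\qquad z(S)=g(b(S))-h(S).\tag{1}$$

For $0<\kappa\le1$, let $z^*_\kappa$ be the best profit of a plan with at most $n^\kappa$ facilities. Thus $z^*_1=z^*$, and $z^*_\kappa\ge z(\emptyset)=0$.

The coefficients are rational and $g$ is fixed. We assume that two profits can be compared in polynomial time, as they can for $w^\alpha$ with rational $\alpha$. Fixed real constants in the hardness results are assumed to be computable in polynomial time.

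For $0<\alpha<\frac12$, our bounds are expressed through

$$\psi(\alpha,\kappa)=\frac{\alpha\kappa(1-\kappa)}{1-\alpha-\alpha\kappa},\qquad \theta(\alpha,\kappa)=\max_{0\le\kappa'\le\kappa}\psi(\alpha,\kappa').$$

The function $\alpha/\psi=\frac{1-\alpha}{\kappa}+\frac{1-2\alpha}{1-\kappa}$ is convex in $\kappa$. Its minimum is $(\sqrt{1-\alpha}+\sqrt{1-2\alpha})^2$, attained at $\kappa=\sqrt{1-\alpha}/(\sqrt{1-\alpha}+\sqrt{1-2\alpha})>\frac12$. Therefore

$$\theta(\alpha,1)=\theta(\alpha),\qquad \theta(\alpha,\kappa)=\psi(\alpha,\kappa)\ \text{ for }\kappa\le\tfrac12,\qquad \psi(\alpha,\tfrac12)=\frac{\alpha}{4-6\alpha}.\tag{2}$$

### 3.2 Effective demand function and approximability

An algorithm that guarantees a positive fraction of $z^*$, however small, decides whether $z^*>0$. We first give a condition on $g$ under which this is hard.

**Proposition 1.** *Suppose that, for some $\alpha\in[\frac12,1)$, the ratio $g(w)/w^\alpha$ attains a positive maximum over $w>0$ at a point $w_0$. Then deciding whether $z^*>0$ is strongly NP-hard, even if all $s_i$ are zero and all $h_i$ are equal.*

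*Proof.* First let $g(w)=w^\alpha$. We reduce from the problem of deciding whether a graph $G$ on $\nu$ vertices has a clique of size $k$, where $2\le k\le\nu$. Put

$$K=\lceil2\nu/\alpha\rceil,\qquad \beta=\frac1{\alpha(K+k)}\le\frac1{2\nu},\qquad W=1-k\beta\ge\frac12.$$

Let $\tau\in(0,\nu^{-2})$ be a number chosen below. Create $K$ hub locations and one location for each vertex of $G$. Every location costs $(1-\alpha\tau/2)/(K+k)$. The nonzero network benefits are

- $(W-\tau\binom k2)/\binom K2$ between two hub locations;
- $\beta/K$ between a hub location and a vertex location;
- $\tau$ between vertices adjacent in $G$.

Consider a nonempty plan with $y$ hub locations and $m$ vertex locations. Let $z$ be its profit and $z_0$ its profit when $\tau$ is replaced by zero. Since $|w^\alpha-\tilde w^\alpha|\le|w-\tilde w|^\alpha$, we have $|z-z_0|\le(\tau\nu^2)^\alpha+\tau$.

If $y=0$, then $z_0\le-1/(K+k)$.

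If $1\le y<K$, put $u=y/K$. We have $\binom y2/\binom K2\le u^2(1-K^{-2})$. Hence the benefit at $\tau=0$ is at most $u^2Q$, where $Q=W(1-K^{-2})+\beta m/u$. Because $\alpha\ge\frac12$, the revenue is at most

$$uQ^\alpha\le u\big(1+\alpha(Q-1)\big)=\frac{y+m}{K+k}-\frac{u\alpha W}{K^2}.$$

Thus $z_0\le-1/(4K^3)$.

If $y=K$ and $m\ne k$, the benefit at $\tau=0$ is $w=1+(m-k)\beta\in[\frac12,\frac32]$, and the cost is $1+\alpha(w-1)$. Taylor's theorem gives $z_0\le-\alpha(1-\alpha)\beta^2/8$.

Choose $\tau=\nu^{-C}$, with a constant $C$ large enough that $z<0$ in these three cases. In the remaining case, $y=K$ and $m=k$, the cost is $1-\alpha\tau/2$. If the chosen vertices form a clique, the benefit and the revenue both equal 1. Otherwise the revenue is at most $(1-\tau)^\alpha\le1-\alpha\tau$. So $z^*>0$ exactly when $G$ has a clique of size $k$.

For general $g$, multiply all benefits by $w_0$ and all costs by $g(w_0)$. We have $g(w_0w)\le g(w_0)w^\alpha$, with equality at $w=1$, so the equivalence is preserved.

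Finally, round benefits down and costs up to a grid of inverse polynomial width, with relative error at most $\alpha\tau/8$. No plan becomes profitable, and by concavity the plan given by a clique remains profitable. All numbers are now polynomially bounded multiples of the grid width. □

The condition holds for $w^\alpha$ with $\frac12\le\alpha<1$. With $\alpha=\frac12$, it also holds for $\ln(1+w)$ and for the two functions tested by Kung and Liao (2018), $\min\{w,B\}$ and $B(1-e^{-w/B})$. For these functions, the general problem therefore has no pseudopolynomial algorithm unless P = NP.

With unequal costs, the difficulty extends below elasticity $\frac12$.

**Proposition 2.** *Let $g(w)=w^\alpha$ with $0<\alpha<1$. Deciding whether $z^*>0$ is strongly NP-hard, even if all construction costs but one are equal.*

*Proof.* In the previous construction, merge the hub into one location. Its cost is the total cost of the hub, its stand-alone benefit is $W-\tau\binom k2$, and its network benefit with each vertex location is $\beta$. The available plans are now those with $y\in\{0,K\}$. Their analysis did not use $\alpha\ge\frac12$. □

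### 3.3 A lower bound for small elasticity

For $\alpha<\frac12$ and equal costs, we use the following unproved hypothesis (Chlamtáč et al., 2012, Hypothesis 2.3).

**Dense versus Random hypothesis.** *Let $0<a<1$, let $\xi>0$ be sufficiently small, and let $k\le\sqrt n$. No polynomial-time algorithm distinguishes, with high probability, the random graph $G(n,n^{a-1})$ from an adversarially chosen $n$-vertex graph containing a $k$-vertex subgraph of average degree at least $k^{a-\xi}$.*

**Proposition 3.** *Let $g(w)=w^\alpha$ with $0<\alpha<\frac12$, and fix $0<\kappa\le\frac12$ and $\varepsilon>0$. Under the Dense versus Random hypothesis, no polynomial-time algorithm always earns at least $n^{-\psi(\alpha,\kappa)+\varepsilon}z^*_\kappa$. This holds even if $s_i=0$, $t_{ij}\in\{0,1\}$, and all costs are equal. In particular, none always earns at least $n^{-\alpha/(4-6\alpha)+\varepsilon}z^*$.*

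*Proof.* Write $\psi=\psi(\alpha,\kappa)$ and set

$$a=\frac{(1-\alpha)(1-\kappa)}{1-\alpha-\alpha\kappa},\qquad p=n^{a-1},\qquad k=\lfloor n^\kappa\rfloor,\qquad d=k^{a-\xi},\qquad V=(kd/2)^\alpha.$$

Then $0<a<1$ and

$$\frac{\alpha\kappa a}{1-\alpha}=\frac{\alpha(1-\kappa)(1-a)}{1-2\alpha}=\psi.\tag{3}$$

Let $(t_{ij})$ be the adjacency matrix of the given graph, and let the common cost be a rational number in $[V/(3k),V/(2k)]$. In the dense case, $z^*_\kappa\ge V/2$.

In the random case, with high probability every set of $m$ vertices spans at most $2m\log_2n+3pm^2$ edges, for all $m$. Indeed, the Chernoff bound gives failure probability at most $n^{-2m}$ for each set, and there are at most $n^m$ sets. As $w^\alpha$ is subadditive, a plan $S$ of size $uk$ then satisfies

$$\frac{z(S)}V\le\Big(\frac{4\log_2n}{d}\Big)^\alpha u^\alpha+\Big(\frac{6pk}{d}\Big)^\alpha u^{2\alpha}-\frac u3.$$

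For $C>0$, $0<\gamma<1$ and $u\ge0$, we have $Cu^\gamma-u/6\le(6C)^{1/(1-\gamma)}$. Hence

$$\frac{z^*}V=O\left(\Big(\frac{\log n}d\Big)^{\frac\alpha{1-\alpha}}+\Big(\frac{pk}d\Big)^{\frac\alpha{1-2\alpha}}\right).$$

Here $d=\Theta(n^{\kappa(a-\xi)})$ and $pk/d=\Theta(n^{-(1-\kappa)(1-a)+\kappa\xi})$. By (3), $z^*\le n^{-\psi+\varepsilon/2}V$ when $\xi$ is small and $n$ is large. An algorithm with the stated guarantee earns at least $n^{-\psi+\varepsilon}V/2$ in the dense case, so it distinguishes the two cases. The last claim follows from (2) and $z^*\ge z^*_{1/2}$. □

## 4 Algorithm and worst-case performance analysis

We describe the algorithm in Section 4.1, illustrate its main idea in Section 4.2, and prove its guarantee in Section 4.3.

### 4.1 Sorting-grouping-propagation algorithm (SGPA)

SGPA builds a list of plans and reports the most profitable one. It has two integer parameters, $m_0$ and $J$. The function $g$ is evaluated only in the final comparison.

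**Sorting.** Consider every *anchor* $P\subseteq I$ with $|P|\le m_0$ and every cost cap $C\in\{h_1,\dots,h_n\}$. Give each $j\notin P$ the value

$$a_j=s_j+\sum_{i\in P}t_{ij}.$$

Sort the locations $j\notin P$ with $h_j\le C$ by nonincreasing $a_j/h_j$. List the union of $P$ with each prefix of this order, including the empty prefix.

**Grouping.** Consider every two costs $C_A,C_B\in\{h_1,\dots,h_n\}$ and every positive value $\tau$ among the $t_{ij}$. Form a bipartite graph whose sides $A$ and $B$ are disjoint copies of $\{i:h_i\le C_A\}$ and $\{j:h_j\le C_B\}$. Join $i\in A$ to $j\in B$ when $i\ne j$ and $t_{ij}\ge\tau$.

For each graph, try all $k_A,k_B\in\{1,\dots,n\}$, all $M$ with $2M\in\{1,\dots,n^2\}$, and all powers of two $L,R$ with $1\le L\le R\le n^4$. The first three numbers are guesses for the side sizes and half the number of edges of a good subgraph. Put

$$k=\min\{k_A,k_B\},\qquad N=n/k,\qquad x=L/R.$$

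Define $\mu(X)=|X|/k_A$ for $X\subseteq A$ and $\mu(X)=|X|/k_B$ for $X\subseteq B$. Let $e(X,Y)$ be the number of edges between $X$ and $Y$, divided by $M$. Sets $X$ and $Y$ on opposite sides form a *dense pair* if they violate

$$e(X,Y)\le\frac{\mu(X)+\mu(Y)}R+\frac{\mu(X)\mu(Y)}L.\tag{4}$$

To *test* $X$ is to look for a dense pair $(X,Y)$. For fixed $X$, both sides of (4) are affine in the indicator vector of $Y$. It is therefore enough to try

$$Y=\{v:e(X,v)>\mu(v)(1/R+\mu(X)/L)\}.$$

**Propagation.** Let $U_A=\{v\in A:e(v,B)>3N\mu(v)/L\}$, and define $U_B$ symmetrically. Test both sets. Let $G'$ be the graph without $U_A\cup U_B$, and let $\Gamma(v)$ be the neighborhood of $v$ in $G'$. Test every set obtained from a single vertex of $G'$ by at most $J$ moves of the following kinds.

- A *hair move* replaces $X$ by $X\cap\Gamma(v)$, for a vertex $v$ of $G'$.
- A *backbone move* replaces $X$ by $\{v\in G':|\Gamma(v)\cap X|\ge2^j\}$, for an integer $j$ with $1\le2^j\le n$.

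**Accumulation.** When propagation finds a dense pair $X\subseteq A$, $Y\subseteq B$, trim it as follows. If $|X|>\lceil xk_A\rceil$, keep only the $\lceil xk_A\rceil$ vertices with the most neighbors in $Y$. Then, if $|Y|>\lceil xk_B\rceil$, keep only the $\lceil xk_B\rceil$ vertices with the most neighbors in what remains of $X$. Collect the vertices of the trimmed pair, delete its edges, and run propagation again. Stop when at least $xM/R$ edges have been deleted or no dense pair is found.

**Algorithm 1** sorting-grouping-propagation algorithm (SGPA)

1. List all plans produced by sorting.
2. For each choice of $(C_A,C_B,\tau,k_A,k_B,M,L,R)$:
   1. Form the bipartite graph and set $S=\emptyset$.
   2. While fewer than $xM/R$ edges have been deleted and propagation finds a dense pair, trim the pair, add its locations to $S$, and delete its edges.
   3. List $S$.
3. Report a listed plan of maximum profit.

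Each round of accumulation deletes an edge. SGPA therefore uses $n^{O(m_0+J)}$ operations, which is polynomial for fixed parameters. We write $z'$ for the profit that it reports. The empty plan is listed, so $z'\ge0$.

### 4.2 An illustrative example

Accumulation deliberately stops at about a fraction $x$ of the guessed size. To see why, take 100 locations with $s_i=0$ and $t_{ij}=1$ for every pair.

Let $g(w)=w^{1/3}$ and $h_i=0.17$. Opening all locations earns $4950^{1/3}-17\approx0.04$, and losing 1% of the benefit would make this plan unprofitable. Opening 30 locations earns $435^{1/3}-5.1\approx2.48$. This smaller plan would remain profitable after losing half of its benefit.

Now let $g(w)=w^{1/2}$ and $h_i=0.7$. Opening all locations earns about $0.36$, while opening 30 loses about $0.14$. Shrinking no longer creates room for error.

### 4.3 Worst-case performance analysis of SGPA

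Let $w_{\min}$ be the smallest positive number among the $s_i$ and $t_{ij}$. If there is none, the empty plan is optimal.

**Assumption 1.** *For a fixed $\alpha\in(0,\frac12)$, the ratio $g(w)/w^\alpha$ is nonincreasing on $[w_{\min},\infty)$.*

For differentiable $g$, this says that the elasticity is at most $\alpha$ on that interval. It holds for $w^\alpha$ on every instance, and for $\ln(1+w)$ whenever $w_{\min}\ge e^{1/\alpha}$.

By Proposition 2, Assumption 1 alone is not enough. The profitable plans in that construction combine a dominant cost with a vanishing margin. We show that excluding either feature suffices.

**Definition 1.** *Let $0<\delta\le1$. A nonempty plan $T$ is $\delta$-regular if*

$$z(T)\ge\delta\,g(b(T))\qquad\text{or}\qquad\min_{i\in T}h_i\ge\delta\max_{i\in T}h_i.$$

We begin with the standard property of sorting.

**Lemma 1.** *Let $|P|\le m_0$, $0<u\le1$ and $C\ge0$. Let $W\subseteq I\setminus P$ consist of locations of cost at most $C$. Then SGPA lists a plan $S$ with*

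$$h(S)\le h(P)+u\,h(W)+C,\qquad b(S)\ge b(P)+u\sum_{j\in W}a_j.$$

*Proof.* If $W$ is empty, take $S=P$. Otherwise use the cap $\max_{j\in W}h_j$ and the shortest prefix of cost at least $u\,h(W)$. This prefix costs at most $u\,h(W)+C$. Its value is at least the optimum of the fractional knapsack problem with budget $u\,h(W)$. Taking a fraction $u$ of each member of $W$ is feasible for that problem. □

The next lemma is the central step. It shows that propagation succeeds along a whole range of pairs $(L,R)$, however unequal $k_A$ and $k_B$ are.

**Lemma 2.** *Fix $0<\omega\le1$ and $J>4/\omega^2$, and let $n$ be sufficiently large in terms of $\omega$. Write $k=n^\kappa$. Suppose that $\lambda\in[0,1]$ and $r\ge0$ satisfy*

$$r(1-\kappa)+\lambda\kappa\ge\kappa(1-\kappa),\qquad L\ge n^{\lambda+\omega},\qquad R\ge n^{r+\omega}.\tag{5}$$

*If some $A^*\subseteq A$ and $B^*\subseteq B$ have $|A^*|=k_A$, $|B^*|=k_B$ and $e(A^*,B^*)\ge1$, then propagation finds a dense pair.*

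*Proof.* Suppose not. Then (4) holds for every tested set $X$ and every $Y$ on the opposite side. We may assume $R\ge L\ge32$.

*Step 1: A core.* We have $\mu(B)\le N$. If $\mu(U_A)\ge x$, then

$$e(U_A,B)>\frac{3N\mu(U_A)}L\ge\frac{\mu(U_A)+N}R+\frac{N\mu(U_A)}L,$$

contrary to (4). So $\mu(U_A)<x$, and (4) gives $e(U_A,B^*)\le3/R$. Likewise $e(A^*,U_B)\le3/R$.

Remove $U_A\cup U_B$ from $A^*\cup B^*$, which reduces $e$ by at most $6/R<\frac14$. Then repeatedly remove any vertex $v$ whose remaining edges contribute less than $\mu(v)/4$ to $e$. This reduces $e$ by at most $\frac12$ in total. A nonempty set $Z$ of vertices of $G'$ remains. It has measure at most 1 on each side, and

$$e(v,Z)\ge\mu(v)/4\qquad\text{for all }v\in Z.\tag{6}$$

*Step 2: A lower bound on density.* Put $q=M/(k_Ak_B)$. Since $e(A^*,B^*)\ge1$, we have $q\le1$. Choose $v_0\in Z$ with $\mu(v_0)=1/k$. Let $Y=\Gamma(v_0)\cap Z$ and $\bar e=e(v_0,Y)$. Then $\bar e\ge1/(4k)$ and $\mu(Y)=qk\bar e$. Applying (4) to $\{v_0\}$ gives

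$$\bar e\le\frac1{kR}+\frac{qk\bar e}R+\frac{q\bar e}L\le\bar e\left(\frac4R+\frac{qk}R+\frac1L\right).$$

Thus $q\ge R/(2k)$. In particular $k\ge R/2$, so $\kappa-r\ge\omega/2$ for large $n$.

For a tested set $X$ in $G'$ that meets $Z$, define

$$\sigma(X)=\mu(X\cap Z)\le1,\qquad\rho(X)=\mu(X)/\sigma(X)\ge1.$$

In the next two steps, $\sigma$ and $\rho$ stand for $\sigma(X)$ and $\rho(X)$, and $Z'$ is the part of $Z$ on the side opposite to $X$. By (6), $e(X\cap Z,Z')\ge\sigma/4$.

*Step 3: Hair moves.* We claim that, if $\sigma\ge16/R$, some hair move gives a set $X'$ with

$$\sigma(X')\ge\frac{q\sigma}8\ge\frac{R\sigma}{16k},\qquad\rho(X')\le\frac{32\rho}L.\tag{7}$$

For $v\in Z'$, put $X_v=X\cap\Gamma(v)$. Counting edges and using (4),

$$\sum_{v\in Z'}\mu(v)\mu(X_v\cap Z)=q\,e(X\cap Z,Z')\ge\frac{q\sigma}4,$$

$$\sum_{v\in Z'}\mu(v)\mu(X_v)=q\,e(X,Z')\le q\left(\frac1R+\frac{2\rho\sigma}L\right).$$

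The vertices with $\mu(X_v\cap Z)\ge q\sigma/8$ contribute at least $q\sigma/8$ to the first sum. One of them therefore satisfies

$$\rho(X_v)\le\frac8{R\sigma}+\frac{16\rho}L\le\frac12+\frac{16\rho}L.$$

Since $\frac12\le\rho(X_v)/2$, this proves (7).

*Step 4: Backbone moves.* Let $\ell=1+\log_2n$. We claim that, if $\sigma<16/R$ and $\rho\le L/16$, some backbone move gives a set $X'$ with

$$\sigma(X')\ge\frac{R\sigma}{64\ell},\qquad\rho(X')\le\frac{48\ell N\rho}L.\tag{8}$$

Here $\mu(X)\le L/R$. Let $Y_0=\{v\in Z':e(X,v)>4\mu(v)/R\}$. By (4),

$$e(X,Y_0)\le\frac{\mu(X)}R+\frac{2\mu(Y_0)}R\le\frac{\rho\sigma}R+\frac{e(X,Y_0)}2.$$

Hence $e(X,Y_0)\le2\rho\sigma/R\le\sigma/8$, and so $e(X,Z'\setminus Y_0)\ge\sigma/8$.

Group the vertices of $Z'\setminus Y_0$ by their number of neighbors in $X$. For some $j$, the group $Y$ for which this number lies in $[2^j,2^{j+1})$ has $e(X,Y)\ge\sigma/(8\ell)$. Let $X'\supseteq Y$ be the result of the backbone move with this $j$.

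Put $\phi=2^j/(M\mu(v))$, which is the same for all $v$ on the side of $Z'$. Every $v\in X'$ has $e(X,v)\ge\phi\mu(v)$, and every $v\in Y$ has $e(X,v)<2\phi\mu(v)$. Since $Y$ is nonempty and disjoint from $Y_0$, we have $\phi\le4/R$. Therefore

$$\sigma(X')\ge\mu(Y)\ge\frac\sigma{16\ell\phi}\ge\frac{R\sigma}{64\ell}.$$

As $X$ avoids $U_A\cup U_B$, we also have $\phi\mu(X')\le e(X,X')\le3N\rho\sigma/L$. Together with $\sigma(X')\ge\sigma/(16\ell\phi)$, this proves (8).

*Step 5: A potential.* Put $c=\lambda/(\kappa-r)$, so that $0\le c\le2/\omega$. The first inequality in (5) is equivalent to

$$1-\kappa\le c\kappa=\lambda+cr.$$

Define

$$\Phi(X)=\log_n\rho(X)-c\log_n\sigma(X)\ge0.$$

Start from $\{v_0\}$, whose potential is $c\kappa\le2/\omega$. We show that, from any tested set with $\Phi\le c\kappa$, some move lowers $\Phi$ by at least $\omega/2$. The terms $o(1)$ below depend only on $n$ and $\omega$.

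If $\sigma\ge16/R$, the move in (7) changes $\Phi$ by at most

$$-\lambda-\omega+c(\kappa-r)+o(1)=-\omega+o(1).$$

If $\sigma<16/R$, then

$$\log_n\rho=\Phi+c\log_n\sigma\le c(\kappa-r)+o(1)=\lambda+o(1).$$

So $\rho\le L/16$ for large $n$, and the move in (8) is available. It changes $\Phi$ by at most

$$1-\kappa-\lambda-\omega-cr+o(1)\le-\omega+o(1).$$

After $J>4/\omega^2$ moves, the potential is negative. This is a contradiction. □

Accumulation turns dense pairs into a subgraph of the intended size.

**Lemma 3.** *Suppose that the conditions of Lemma 2 hold and $e(A^*,B^*)\ge2$. Then accumulation collects at most $2xk_A+1$ vertices of $A$ and at most $2xk_B+1$ vertices of $B$, and these vertices span at least $xM/R$ edges.*

*Proof.* Let $(X,Y)$ be a dense pair and $(X',Y')$ its trimmed version. Trimming keeps vertices of largest degree, so

$$e(X',Y')\ge\frac{\mu(X')\mu(Y')}{\mu(X)\mu(Y)}\,e(X,Y).$$

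If $Y'=Y$, then $e(X,Y)>\mu(X)/R$ gives $e(X',Y')\ge\mu(X')/R$. Otherwise $\mu(Y')\ge L/R$, and $e(X,Y)>\mu(X)\mu(Y)/L$ gives the same conclusion. Symmetrically, $e(X',Y')\ge\mu(Y')/R$.

At the start of each round, fewer than $xM/R\le M$ edges have been deleted, so Lemma 2 applies to the remaining graph. Accumulation therefore stops only after deleting at least $xM/R$ edges.

The values $e(X',Y')$ of all rounds but the last sum to less than $x/R$. Those rounds thus collect measure less than $x$ on each side. The last round adds at most $\lceil xk_A\rceil$ and $\lceil xk_B\rceil$ vertices, respectively. □

We can now prove the performance guarantee.

**Proposition 4.** *Fix $\alpha\in(0,\frac12)$ and $\delta,\varepsilon\in(0,1]$. There are constants $m_0$ and $J$, depending only on $\alpha,\delta,\varepsilon$, with the following property. On every instance satisfying Assumption 1, for every $\kappa\in(0,1]$ and every $\delta$-regular plan $T$ with $|T|\le n^\kappa$, SGPA earns*

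$$z'\ge n^{-\theta(\alpha,\kappa)-\varepsilon}z(T).$$

*Proof.* Write $\theta=\theta(\alpha,\kappa)$, $\gamma=\delta/8$ and $\omega=(1-2\alpha)\varepsilon$. Since $2\alpha<1$, we can fix $\eta\in(0,\delta/4]$ such that

$$(\gamma u^2)^\alpha\ge4u\qquad\text{for all }0<u\le\eta.\tag{9}$$

Take $J>4/\omega^2$ and $m_0\ge1/(\delta\eta)$. Every plan with at most $m_0$ facilities is listed, so we may assume $n\ge|T|>m_0$. By increasing $m_0$, we may therefore assume that $n$ is large in terms of $\alpha,\delta,\varepsilon$. The implied constants below depend only on these three numbers. We may also assume $z(T)>0$.

Put $F=b(T)$, $H=h(T)$ and $V=g(F)$, so that $H<V$ and $z(T)\le V$. A positive benefit is at least $w_{\min}$. Assumption 1 and the monotonicity of $g$ thus give

$$b(S)\ge yF\ \text{ with }0<y\le1\quad\Longrightarrow\quad g(b(S))\ge y^\alpha V.\tag{10}$$

Let $x$ be the power of two in $[n^{-\theta-\varepsilon},2n^{-\theta-\varepsilon})$. For large $n$, we have $x\le\eta\le\frac14$. It suffices to find a listed plan with profit at least $x\,z(T)$. Partition $T$ by cost into

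$$T_1=\{i\in T:h_i>\eta H\},\qquad T_2=\{i\in T:xH<h_i\le\eta H\},\qquad T_3=\{i\in T:h_i\le xH\}.$$

At least one of the following three cases occurs.

*Case 1: $t(T_2\cup T_3)\le2\gamma F$.* We have $|T_1|<1/\eta\le m_0$. Apply Lemma 1 with $P=T_1$, $W=T_2\cup T_3$ and $C=\eta H$, noting that

$$b(P)+\sum_{j\in W}a_j=F-t(W)\ge(1-2\gamma)F.$$

If $z(T)\ge\delta V$, take $u=1$. By (10), the resulting profit is at least

$$(1-2\gamma)V-(1+\eta)H\ge z(T)-(2\gamma+\eta)V\ge z(T)/2.$$

Otherwise the second condition of Definition 1 holds. Every cost in $T$ is then at most $H/(\delta|T|)<\eta H$, so $T_1$ is empty. Take $u=\eta$. The resulting plan has cost at most $2\eta H$ and benefit at least $\eta(1-2\gamma)F\ge\gamma\eta^2F$. By (9) and (10), its profit is at least $2\eta V\ge xV$.

*Case 2: $t(T_2\cup T_3)-t(T_3)\ge\gamma F$.* For $i\in T_2$, put

$$W_i=\{j\in T\setminus\{i\}:h_j\le h_i\},\qquad D_i=\sum_{j\in W_i}t_{ij}.$$

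Charging each pair to an endpoint of largest cost shows that $\sum_{i\in T_2}D_i\ge\gamma F$. Since $h(T_2)\le H$, some $i\in T_2$ has $D_i\ge\gamma uF$, where $u=h_i/H\in(x,\eta]$.

Apply Lemma 1 with $P=\{i\}$, $W=W_i$, $C=h_i$ and this $u$. It gives a plan with cost at most $3uH$ and benefit at least $\gamma u^2F$. By (9) and (10), its profit is at least $uV\ge xV$.

*Case 3: $t(T_3)\ge\gamma F$.* Divide $T_3$ into $O(\log n)$ cost classes. One class contains the costs at most $H/n$, and costs within any other class differ by a factor of at most two. Pairs with $t_{ij}<\gamma F/n^2$ contribute at most $\gamma F/2$. Divide the other pairs in $T_3$ into $O(\log n)$ benefit classes, again with ratio at most two in each class.

There are then cost classes $A^*$ and $B^*$, possibly equal, and a benefit class whose pairs between $A^*$ and $B^*$ have total benefit $\Omega(F/\log^3n)$. Let $\tau$ be the smallest benefit in that class. Let $C_A$ and $C_B$ be the largest costs in $A^*$ and $B^*$, and put $k_A=|A^*|$ and $k_B=|B^*|$. In the corresponding bipartite graph, let $2M$ be the number of edges between the copies of $A^*$ and $B^*$. Then

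$$\tau M=\Omega(F/\log^3n),\qquad k_AC_A,\ k_BC_B\le2H,\qquad C_A,\ C_B\le xH.\tag{11}$$

Set

$$\lambda=\frac{(1-2\alpha)\theta}\alpha,\qquad r=\lambda+\theta=\frac{(1-\alpha)\theta}\alpha.$$

Since $\theta\le\theta(\alpha)\le\alpha/(1-\alpha)$, we have $0\le\lambda\le r\le1$. Let $L$ be the power of two in $[n^{\lambda+\omega},2n^{\lambda+\omega})$, and let $R=L/x$. For large $n$, we have $n^{r+\omega}\le R\le n^4$, so SGPA tries these parameters.

Write $\min\{k_A,k_B\}=n^{\kappa'}$. Then $\kappa'\le\kappa$, and $\theta\ge\psi(\alpha,\kappa')$ gives

$$r(1-\kappa')+\lambda\kappa'=\frac\theta\alpha(1-\alpha-\alpha\kappa')\ge\kappa'(1-\kappa').$$

Thus Lemma 3 applies. By (11), the resulting plan $S$ has cost

$$h(S)\le(2xk_A+1)C_A+(2xk_B+1)C_B\le10xH.$$

Each pair of locations accounts for at most two edges, so

$$b(S)\ge\frac{\tau xM}{2R}=\Omega\left(\frac{x^2F}{L\log^3n}\right).$$

By (10),

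$$\frac{g(b(S))}{xV}=\Omega\left(\frac{n^{(1-2\alpha)(\theta+\varepsilon)-\alpha(\lambda+\omega)}}{\log^{3\alpha}n}\right)=\Omega\left(\frac{n^{(1-\alpha)\omega}}{\log^{3\alpha}n}\right).$$

This exceeds 11 for large $n$. Hence $z(S)\ge11xV-10xH\ge xV$. □

**Corollary 1.** *Suppose that Assumption 1 holds, and fix $\delta,\varepsilon\in(0,1]$. With the parameters of Proposition 4, SGPA runs in polynomial time and has the following guarantees.*

1. *If $\min_ih_i\ge\delta\max_ih_i$, then $z'\ge n^{-\theta(\alpha)-\varepsilon}z^*$. Moreover, $z'\ge n^{-\psi(\alpha,\kappa)-\varepsilon}z^*_\kappa$ for every $0<\kappa\le\frac12$.*
2. *For arbitrary costs, $z'\ge n^{-\theta(\alpha)-\varepsilon}z^*$ whenever some optimal plan keeps at least a fraction $\delta$ of its revenue as profit.*

*Proof.* In the first case, every nonempty plan is $\delta$-regular. In the second, the given optimal plan is empty or $\delta$-regular. Apply Proposition 4 and (2). □

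By Proposition 3, the exponent $\psi(\alpha,\kappa)$ in the first statement is optimal for $g(w)=w^\alpha$ under the Dense versus Random hypothesis.

## 5 Numerical comparison of the bounds

Table 1 evaluates the upper and conditional lower exponents against unrestricted plans. Smaller exponents mean better guarantees.

For reference, the last column shows the exponent suggested by using the densest $k$-subgraph algorithm as a black box when costs are equal. If one loses a factor $n^{1/4}$ in benefit and then shrinks the plan by a factor $x$, revenue keeps pace with cost when $(x^2n^{-1/4})^\alpha\ge x$. This leads to $x=n^{-\alpha/(4-8\alpha)}$.

| Elasticity $\alpha$ | Lower bound $\frac{\alpha}{4-6\alpha}$ | SGPA, $\theta(\alpha)$ | Black box, $\frac{\alpha}{4-8\alpha}$ |
|---|---|---|---|
| 0.10 | 0.0294 | 0.0294 | 0.0313 |
| 0.25 | 0.1000 | 0.1010 | 0.1250 |
| 1/3 | 0.1667 | 0.1716 | 0.2500 |
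| 0.40 | 0.2500 | 0.2679 | 0.5000 |
| 0.45 | 0.3462 | 0.4021 | 1.1250 |

Table 1: Approximation exponents, rounded to four decimals

The exponent of SGPA is smaller than the black-box exponent for every $\alpha\in(0,\frac12)$. Its ratio to the lower bound increases with $\alpha$ and is below $1.03$ at $\alpha=\frac13$. As $\alpha$ approaches $\frac12$, the lower bound tends to $\frac12$ and $\theta(\alpha)$ tends to 1.

## 6 Concluding remarks

In this study, we show that stronger diminishing returns can make a location problem with network effects easier to approximate. For isoelastic demand and comparable costs, the problem has a polynomial performance guarantee below elasticity $\frac12$. It has none for elasticities in $[\frac12,1)$ unless P = NP. Below the threshold, our algorithm handles arbitrary network benefits, and its exponent is conditionally optimal against plans with at most $n^\kappa$ facilities for every $\kappa\le\frac12$.

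Three questions remain. First, we have not determined the best exponent against plans with more than $\sqrt n$ facilities. The Dense versus Random hypothesis is not stated in that range, and a better algorithm may exist there. Second, the profitable plans in Proposition 1 have vanishing margins. It would be useful to know what a constant margin permits when $\frac12\le\alpha<1$. Finally, the running time of SGPA is a polynomial of high degree, and we have not tested it computationally. Whether a shallow version of propagation is useful in practice is a question for experiments.
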